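# A short proof of Wright's law of the iterated logarithm for sums over orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attach independent centered random variables to arbitrary fixed points of $\mathbb R^\beta$. A theorem of Wright (1981) states that the largest sum over a lower orthant obeys the law of the iterated logarithm with constant 1, provided the variables are dominated by a square integrable distribution and their average variance stays away from zero. We deduce this theorem from the ordinary Hartman–Wintner law by a first passage argument and Chebyshev's inequality. The deduction uses no truncation, symmetrization, subsequences or exponential bounds.

*Key words and phrases.* Law of the iterated logarithm, Lévy's inequality, orthants, integral regression.

## 1. Introduction

Fix points $t_1,t_2,\ldots$ in $\mathbb R^\beta$, not necessarily distinct, and independent random variables $X_1,X_2,\ldots$ with mean zero. Write $t^{(j)}$ for the $j$th coordinate of $t$, and $u\ll t$ if $u^{(j)}\le t^{(j)}$ for all $j$. For $t\in(-\infty,\infty]^\beta$ put

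$$S_n(t)=\sum_{k\le n,\ t_k\ll t}X_k,\qquad S_n(\mathscr W)=\max_{t\in\mathbb R^\beta}S_n(t),\qquad S_n=X_1+\cdots+X_n .$$

Empty sums are zero, and $\mathscr W$ stands for the class of lower orthants $\{u:u\ll t\}$. When the variances are finite, let $s_n^2=\operatorname{Var}S_n$. We abbreviate $\log\log x$ to $\log_2x$.

The maximum $S_n(\mathscr W)$ controls the random error of the estimator that Brunk (1970) introduced for an integral regression function. For $\beta=1$ it is a maximum of partial sums of permuted variables, and iterated logarithm laws for such maxima were given by Makowski (1973) and Martikainen (1978). For general $\beta$, Makowski (1976) obtained a rate of convergence and Smythe (1980) a strong law. The exact law of the iterated logarithm is Theorem 2 of Wright (1981), the main result of that paper.

Wright takes the lower bound from Hartman and Wintner (1941). For the upper bound he reworks the proof of their law. He truncates the variables, passes to a subsequence, embeds the points in a $(\beta+1)$-dimensional grid and symmetrizes. He then applies an inequality of Paranjape and Park (1973), estimates a median by a moment inequality of Gabriel (1977), and finishes with Kolmogorov's exponential bounds.

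In this note both bounds come from the *statement* of the Hartman–Wintner law. The link is a form of Lévy's inequality that treats all sample sizes at once, with an arbitrary threshold for each. Its proof is no longer than that of the usual inequality.

The ingredients are classical. The first passage argument is Lévy's, and its use one coordinate at a time goes back to Wichura (1969) and Paranjape and Park (1973). For a single sample size our lemma is the known multiparameter Lévy inequality, recorded as Lemma 3.1(b) of Gut and Stadtmüller (2008). Selecting one large member of a family of sums, and then testing only that member against an independent remainder, is the device of the symmetrization lemma for empirical processes (Pollard (1984), Section II.3). What is offered here is the observation that the family may include every sample size, after which Wright's theorem is immediate. I know Martikainen's paper only from its abstract, and claim no priority for this observation when $\beta=1$.

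Section 2 contains the whole proof. Section 3 recovers Wright's application to regression.

## 2. Almost sure growth of $S_n(\mathscr W)$

Say that a distribution function $G$ *dominates* $\{X_k\}$ if

$$\sup_kP[|X_k|\ge y]\le\int_{|x|\ge y}dG(x)\qquad\text{for all }y\ge0. \tag{1}$$

Once $s_n^2>e$, put $a_n=(2s_n^2\log_2s_n^2)^{1/2}$.

**Theorem 1** (Wright). *Suppose that (1) holds with $\int x^2\,dG(x)<\infty$, and that $s_n^2/n$ is bounded away from zero. Then, for every $\beta\ge1$ and every sequence $\{t_k\}$ in $\mathbb R^\beta$,*

$$\limsup_{n\to\infty}S_n(\mathscr W)/a_n=1\quad\text{a.s.}$$

The one result we quote in the proof is the classical theorem of Hartman and Wintner (1941), in the form that Wright also quotes: *independent centered variables satisfying the hypotheses of Theorem 1 obey*

$$\limsup_{n\to\infty}S_n/a_n=1\quad\text{a.s.} \tag{2}$$

This concerns only the ordinary partial sums. It is the case of Theorem 1 in which all the $t_k$ coincide, so every proof must contain it or cite it. The passage from one sum to the maximum over all orthants is made by the next lemma.

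**Lemma.** *Let the $X_k$ be independent, with mean zero and finite variances. For every set $N$ of positive integers and all real numbers $b_n$,*

$$P\big[S_n(\mathscr W)>b_n+\beta\sqrt2\,s_n\text{ for some }n\in N\big]\le2^\beta\,P\big[S_n>b_n\text{ for some }n\in N\big]. \tag{3}$$

**Proof.** By continuity of $P$ along increasing unions, we may take $N$ finite. For $0\le j\le\beta$, let $E_j$ be the event that

$$S_n(t)>b_n+j\sqrt2\,s_n \tag{4}$$

for some $n\in N$ and some $t\in\mathbb R^j\times\{\infty\}^{\beta-j}$. The two events in (3) are $E_\beta$ and $E_0$. It therefore suffices to show that $P(E_j)\le2P(E_{j-1})$ for $1\le j\le\beta$.

Fix $j$. For each $n$ there are only finitely many index sets $\{k\le n:t_k\ll t\}$, so a finite, nonrandom collection of pairs $(n,t)$ suffices to define $E_j$. List these pairs *in nondecreasing order of $t^{(j)}$, without regard to $n$*, breaking ties in any fixed way. Let $B_{n,t}$ be the event that $(n,t)$ is the first pair on the list to satisfy (4). These events partition $E_j$. Every sum listed up to and including $S_n(t)$ involves only variables $X_k$ with $t_k^{(j)}\le t^{(j)}$, so those variables determine $B_{n,t}$.

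Let $t'$ be $t$ with its $j$th coordinate raised to $\infty$, and put $D_{n,t}=S_n(t')-S_n(t)$. This is a sum of variables $X_k$ with $k\le n$ and $t_k^{(j)}>t^{(j)}$. Hence it is independent of $B_{n,t}$, and it has mean zero and variance at most $s_n^2$. By Chebyshev's inequality,

$$P[D_{n,t}\ge-\sqrt2\,s_n]\ge\tfrac12 .$$

If $B_{n,t}$ occurs and $D_{n,t}\ge-\sqrt2\,s_n$, then $S_n(t')>b_n+(j-1)\sqrt2\,s_n$, and so $E_{j-1}$ occurs. Summing over the disjoint events $B_{n,t}$ gives

$$P(E_{j-1})\ \ge\ \sum_{(n,t)}P(B_{n,t})\,P[D_{n,t}\ge-\sqrt2\,s_n]\ \ge\ \tfrac12P(E_j).\qquad\blacksquare$$

**Proof of Theorem 1.** Take $N=\{m,m+1,\ldots\}$ in the lemma and let $m\to\infty$. With "i.o." meaning "for infinitely many $n$", we obtain

$$P\big[S_n(\mathscr W)>b_n+\beta\sqrt2\,s_n\text{ i.o.}\big]\le2^\beta\,P[S_n>b_n\text{ i.o.}]. \tag{5}$$

For $b_n=(1+\varepsilon)a_n$ with $\varepsilon>0$, the right side vanishes by (2). Since $s_n\to\infty$, we have $s_n=o(a_n)$, and hence $\limsup S_n(\mathscr W)/a_n\le1+\varepsilon$ a.s. Letting $\varepsilon\downarrow0$ along a sequence gives the upper bound. The lower bound follows from (2), because $S_n(\mathscr W)\ge S_n$. $\blacksquare$

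The hypotheses of Theorem 1 served only to supply finite variances, $s_n\to\infty$ and (2). Its conclusion therefore holds for every independent centered sequence with these three properties. In particular it holds under Kolmogorov's conditions, $s_n\to\infty$ and $\operatorname{ess\,sup}|X_n|=o\big(s_n/(\log_2s_n^2)^{1/2}\big)$.

Wright's argument can also be shortened with the known inequality for a single sample size. That removes the median estimate and the symmetrization. (Symmetrization doubles the variance, so that step as printed appears to give the upper bound $\sqrt2$ rather than 1.) The shortened argument still needs the truncation, the subsequence, the extra grid dimension and the exponential bounds, because it has to produce a convergent Borel–Cantelli series. Inequality (5) compares the two "infinitely often" events directly, and no series arises.

## 3. Estimation of integral regression functions

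For completeness we derive Wright's Theorem 3, following his decomposition of the error and his summation by parts. Nothing in this section is needed for Theorem 1.

Suppose that the $t_k$ lie in $\Delta=[0,1]^\beta$, and write $\|\cdot\|$ for the supremum norm on $\Delta$. Let $F$ be the distribution function of a probability measure on $\Delta$, and $F_n$ the empirical distribution function of $t_1,\ldots,t_n$. One observes $Y_k=\mu(t_k)+X_k$, where $\mu$ is a bounded Borel function. The integral regression function and Brunk's estimator of it are

$$M(t)=\int_{[0,t]}\mu\,dF,\qquad M_n(t)=\frac1n\sum_{k\le n,\ t_k\ll t}Y_k ,$$

where $[0,t]=\{u:0\ll u\ll t\}$.

The function $\mu$ has *strictly bounded variation* if some constant $C$ has the following property. Choose a nonempty set of coordinates, freeze the others at any values, and cut the cube of the chosen coordinates by any product grid. Then the absolute mixed differences of $\mu$ over the cells have sum at most $C$. Such a function is bounded, and we enlarge $C$ so that $\|\mu\|\le C$.

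**Theorem 2** (Wright). *(a) If (1) holds with $\int|x|\,dG(x)<\infty$, $\mu$ is continuous and $\|F_n-F\|\to0$, then $\|M_n-M\|\to0$ a.s.*

*(b) Suppose that the hypotheses of Theorem 1 hold, that $\mu$ has strictly bounded variation, and that $\limsup\,(n/\log_2n)^{1/2}\|F_n-F\|\le K<\infty$. Then*

$$\limsup_{n\to\infty}\,(n/\log_2n)^{1/2}\|M_n-M\|\le\Big(2\int x^2\,dG(x)\Big)^{1/2}+2^\beta CK\quad\text{a.s.}$$

**Proof.** We have

$$M_n(t)-M(t)=\frac{S_n(t)}n+\int_{[0,t]}\mu\,d(F_n-F). \tag{6}$$

We first show that, for $\mu$ of strictly bounded variation,

$$\Big|\int_{[0,t]}\mu\,d(F_n-F)\Big|\le2^\beta C\,\|F_n-F\|. \tag{7}$$

Fix $n$ and $t$. If $F$ has finite support, take a product grid on $[0,t]$ whose vertices include all atoms of $F$ and $F_n$ in that box. The integral is then a finite sum. In each coordinate apply Abel's identity

$$\sum_{i=0}^rf_i(h_i-h_{i-1})=f_rh_r-\sum_{i=0}^{r-1}(f_{i+1}-f_i)h_i,\qquad h_{-1}=0,$$

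with $\mu$ in the role of $f$ and $F_n-F$ in the role of $h$. This produces $2^\beta$ terms. One is $\mu(t)(F_n-F)(t)$, and each of the others is a sum of mixed differences of a section of $\mu$, weighted by values of $F_n-F$. Each is at most $C\|F_n-F\|$ in absolute value, which gives (7). For general $F$, apply this case to the empirical distribution of an independent sample from $F$, and let the sample size grow. The strong law and the Glivenko–Cantelli theorem give (7) in the limit.

For (b), apply Theorem 1 to $\{X_k\}$ and $\{-X_k\}$ to get $\limsup\max_t|S_n(t)|/a_n=1$ a.s. Since $s_n^2\le n\int x^2\,dG(x)$, the claim follows from (6) and (7).

For (a), approximate $\mu$ uniformly by polynomials, which have strictly bounded variation. Then (7) shows that the integral in (6) tends to zero uniformly in $t$. That $\max_t|S_n(t)|/n\to0$ a.s. is Smythe's strong law, which also follows from the lemma. Fix $c>0$, and put $U_k=X_k1_{[|X_k|\le c]}$ and $V_k=X_k-U_k$. By (5) with $b_n=\varepsilon n$ and the strong law for bounded variables, the orthant maxima formed from $\pm(U_k-EU_k)$ are $o(n)$ a.s. The classical strong law for independent variables dominated by an integrable distribution gives $n^{-1}\sum_{k\le n}(|V_k|-E|V_k|)\to0$ a.s. Therefore, almost surely,

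$$\limsup_{n\to\infty}\max_t\frac{|S_n(t)|}n\le\limsup_{n\to\infty}\frac1n\sum_{k\le n}\big(|V_k|+E|V_k|\big)\le2\int_{|x|>c}|x|\,dG(x).$$

Let $c\to\infty$ through the integers. $\blacksquare$
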